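# Microscopic spectra of weighted scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues nearest zero of the weighted adjacency matrix $A_{ij}/\sqrt{q_iq_j}$ of a scale-free network are determined on the scale of their spacing, for arbitrary deterministic weights $q_i>0$. All limit laws are classified. The GOE law occurs exactly when no node carries a finite share of $\sum_i q_i/w_i$, where $w_i$ is the expected degree. In the static model with degree exponent $\lambda$ and $q_i=w_i^\beta$, there is a transition at $\beta=\lambda$. Beyond it, the eigenvectors localize on the hubs, and the eigenvalues follow a continuum of new laws whose number variance is at most logarithmic. We assume $(1+\kappa)\log N\le w_i\le N^{1-\kappa}$ for some $\kappa>0$, and the lower threshold is sharp. All $\lambda>2$ are covered if multiple links are retained. If they are merged, we need $\lambda>5/2$ and $w_i\le N^{2/3-\kappa}$.

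**A density of states does not say how neighbouring eigenvalues are arranged, or which nodes support the corresponding modes. Two answers are familiar: extended modes with repelling levels, and localized modes with independent levels.**

**We prove that the scale-free ensembles specified below, above their connectivity threshold, can give a third answer. When the links of the hubs are weakened strongly enough, the modes at the centre of the spectrum settle on a few hubs, yet their levels remain rigid. The law of these levels is obtained exactly from one infinite random matrix.**

## I. Introduction

Kim and Kahng [1] applied the replica method to the static model of scale-free networks [2], extending [3] to links with weights $(w_iw_j)^{-\beta/2}$. They let the size $N$ and then the mean degree $p$ tend to infinity. For $\beta>1$ they found a singularity at the centre of the weighted adjacency spectrum, governed by $\lambda_s=(\lambda-1)/(\beta-1)$. When $\lambda_s<1$, the density of the scaled eigenvalue $E$ diverges:
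$$\rho_B(E)\sim \frac{\lambda_s}{2\cos(\pi\lambda_s/2)}\,|E|^{\lambda_s-1}. \tag{1}$$
Their calculation leaves open what the states forming this peak are in a finite network.

Away from singularities, local statistics are expected to be those of the Gaussian orthogonal ensemble (GOE). This is proved for dense matrices with a nondegenerate variance profile [6]. For Erdős–Rényi graphs it holds at fixed energy for polynomial [7] and polylogarithmic [8] degrees, and diverging degrees are treated in [9].

Much less is known where the density diverges. Krüger and Renfrew [10] classified the divergences produced by block variance profiles. Ebke and Krüger [11] found the microscopic one-point function for Gaussian matrices with at most three blocks. Closest to our problem are the heterogeneous networks of Silva and Metz [12], in which low degrees cause a divergence. From numerics and a scaling ansatz, Tapias and Sollich [13] concluded that the associated eigenvectors localize on nodes selected by their degree.

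Here we determine the whole eigenvalue process at zero for every deterministic choice of weights, under the degree assumptions (2) below. For the weights of [1], the limit is the GOE process if and only if $\beta\le\lambda$. For $\beta>\lambda$ it is a different process for each value of $\lambda_s$. We compute its density, which has (1) as its asymptotic form. We also find the order of all inverse participation ratios of index greater than one, proving in our ensembles the kind of localization proposed in [13]. No novelty is claimed for the unweighted Erdős–Rényi case.

The main step shows that finite blocks of the inverse adjacency matrix, including those at the largest hubs, have a matrix Cauchy limit. This law goes back to Hua [14] and is familiar in chaotic scattering [15,16]. A scalar version is studied in [17], and the infinite Hermitian version in [18]. We derive it from a symmetry: deleting a node acts as a rotation, which together with the real rotations generates a group containing $SU(k)$.

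Section II defines the ensembles and states the theorems. Sections III and IV treat the resolvent and the inverse matrix. Sections V and VI turn to the weighted adjacency and random walk matrices, and Section VII discusses the scope of the results.

## II. General Formalism

Fix $0\le\nu<1$ and $\kappa>0$. Let $w_1\ge\dots\ge w_N>0$ be such that $i^\nu w_i$ is nondecreasing, and put
$$p=\frac1N\sum_iw_i,\qquad x_{ij}=\frac{w_iw_j}{pN}.$$
The static weights are $w_i\propto i^{-\nu}$ with $\nu=1/(\lambda-1)$. The Chung–Lu weights are $w_i\propto(i+i_0)^{-\nu}$ with $i_0\ge0$.

The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent and follow one of three rules:

- **(S)** Bernoulli with mean $1-e^{-x_{ij}}$, the static model of [1,2];
- **(M)** Poisson with mean $x_{ij}$, the same model with multiple links retained [5];
- **(C)** Bernoulli with mean $x_{ij}\le1$, the Chung–Lu model [4].

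Throughout we assume
$$w_N\ge(1+\kappa)\log N,\qquad w_1\le N^{1-\kappa};\qquad\text{in (S) also }\ \nu<\tfrac23,\quad w_1\le N^{2/3-\kappa}. \tag{2}$$

Given deterministic $q_i>0$, which may depend on $N$, let $B_{ij}=A_{ij}/\sqrt{q_iq_j}$. We define the *share* $s_i$ of node $i$, and rescale an eigenvalue $\mu$ of $B$, by
$$Z=\sum_i\frac{q_i}{w_i},\qquad s_i=\frac{q_i}{w_iZ},\qquad \xi=\sqrt p\,Z\mu . \tag{3}$$
When $A$ is invertible, the numbers $1/\xi$ are the eigenvalues of $T$, where
$$X_{ij}=\frac{A_{ij}}{\sqrt{Nx_{ij}}},\qquad T_{ij}=\sqrt{s_is_j}\,(X^{-1})_{ij}. \tag{4}$$

The *Cauchy matrix* $M_k$ is the real symmetric $k\times k$ matrix with density proportional to $\det(1+M^2)^{-(k+1)/2}$. Equivalently, $U=(M_k-\mathrm i)(M_k+\mathrm i)^{-1}$ follows the circular orthogonal ensemble (COE). This is the unique law on symmetric unitary matrices invariant under $U\mapsto VUV^T$ for all unitary $V$. Principal blocks of Cauchy matrices are Cauchy [14,15], so the $M_k$ are the corners of an infinite random matrix $M$.

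Let $\nabla$ be the set of sequences $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\sigma_0:=1-\sum_{k\ge1}\sigma_k\ge0$. It is compact under coordinatewise convergence. We write $s\to\sigma$ if the shares, arranged in decreasing order, converge in this sense. Convergence of point processes means convergence in law for the vague topology.

**Theorem 1.** *There are point processes $\Xi_\sigma$, $\sigma\in\nabla$, with the following properties.*

*(a) In each ensemble, under (2), if $s\to\sigma$ then the rescaled eigenvalues $\xi$ converge to $\Xi_\sigma$.*

*(b) The mean density of $\Xi_\sigma$ is*
$$\rho_\sigma(x)=\frac1\pi\Big(\sigma_0+\sum_{k\ge1}\frac{\sigma_k}{1+\sigma_k^2x^2}\Big), \tag{5}$$
*and distinct $\sigma$ give distinct laws.*

*(c) If $\sigma_1=0$, then $\Xi_\sigma$ is the GOE bulk process of density $1/\pi$. If $\sigma_0=0$, it consists of the reciprocals of the nonzero eigenvalues of $T_\sigma=(\sqrt{\sigma_k\sigma_l}\,M_{kl})_{k,l\ge1}$, which is almost surely Hilbert–Schmidt.*

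*(d) If $\sigma_0=0$ and $\sigma_k\propto k^{-a}$ with $a>1$, the number of points in $[0,x]$ has variance at most $C_a\log x$ for $x\ge2$.*

By compactness and (b), the rescaled eigenvalues converge if and only if the ordered shares do. The limit is the GOE process if and only if $\max_is_i\to0$.

**Theorem 2.** *Assume (2) and $s\to\sigma$, with $\sigma_1=0$ or $\sigma_0=0$. For $x,\varepsilon>0$ and $\gamma>1$ there is a constant $C$ such that, for large $N$, with probability at least $1-\varepsilon$, every unit eigenvector $\psi$ of $B$ with $|\xi|\le x$ satisfies*
$$C^{-1}\sum_is_i^\gamma\le\sum_i|\psi_i|^{2\gamma}\le C\sum_is_i^\gamma . \tag{6}$$
*If $\sigma_0=0$, each such $\psi$ also has mass at least $1-\varepsilon$ on the $C$ nodes of largest share.*

Both theorems rest on the following one.

**Theorem 3.** *Under (2), $A$ is invertible with probability tending to one. For each fixed $k$, the block $(X^{-1})_{SS}$ converges in law to $M_k$, uniformly over deterministic sets $S$ of $k$ nodes.*

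**Conventions.** The lemmas of Sections III and IV are asserted, with the same proofs, for $X$ and for every minor obtained by deleting a bounded deterministic set of nodes. Sums and vectors are then restricted to the remaining nodes. Chosen nodes may depend on $N$, so limits are uniform in their choice.

We write $O_P$ and $o_P$ for orders in probability. A family of random variables $\Gamma_\alpha$ is *tame* if, for each $\varepsilon>0$, there are events $\Omega_N$ with $\mathbb P(\Omega_N)\ge1-\varepsilon$ for large $N$ and
$$\sup_{N,\alpha}\mathbb E[|\Gamma_\alpha|^k;\Omega_N]<\infty\quad\text{for every }k.$$
Deterministic weighted averages of $|\Gamma_\alpha|^k$ are then $O_P(1)$.

## III. Resolvent bounds

Let $u_i=\sqrt{w_i/(pN)}$, a unit vector. The assumptions give $(1-\nu)p\le w_i\le p(N/i)^\nu$. For $i\ne j$ and $k\ge2$,
$$\frac{1-2x_{ij}}N\le\operatorname{Var}X_{ij}\le\frac1N,\qquad \mathbb E|X_{ij}-\mathbb EX_{ij}|^k\le\frac{C_k}{Nw_i^{k/2-1}}. \tag{7}$$
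In particular, the variances in each row sum to $1-O(N^{-\kappa})$. The mean satisfies
$$\mathbb EX=\sqrt p\,uu^T+\mathcal R,\qquad \max_i\sum_j|\mathcal R_{ij}|\le CN^{-\kappa},\qquad \max_{i\ge\zeta N}\sum_{j\ne i}\mathcal R_{ij}^2\le \frac{C_\zeta}N \tag{8}$$
for each $\zeta>0$. Indeed, $|\mathcal R_{ii}|\le w_1/N$, and $\mathcal R$ is diagonal in (M) and (C). In (S), use $|\mathcal R_{ij}|\le N^{-1/2}x_{ij}^{3/2}$ for $i\ne j$, the bound $\sum_j(w_j/p)^{3/2}\le CN$, and (2).

Put $z=\mathrm i\eta$, $d=N\eta$, $G=(X-z)^{-1}$ and $\underline G=N^{-1}\operatorname{tr}G$. A superscript $(S)$ denotes deletion of the nodes in $S$. Let $Y=X_{S^cS}$, and split its columns into mean and centred parts, $y_i=\bar y_i+\tilde y_i$. We use the Ward identity $\operatorname{Im}G=\eta G^*G$ and the Schur formulas
$$G_{SS}=-(z-X_{SS}+Y^TG^{(S)}Y)^{-1},\qquad G_{S^cS^c}=G^{(S)}+G^{(S)}YG_{SS}Y^TG^{(S)}. \tag{9}$$
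From $G_{jj}-G^{(i)}_{jj}=G_{ij}^2/G_{ii}$, with $G^{(i)}_{ii}=0$, we get
$$N^{-1}\sum_j|G_{jj}-G^{(i)}_{jj}|\le1/d. \tag{10}$$
For a real matrix $V$, the Ward identity gives $\|\partial_\eta V^TGV\|\le\|V^TGV\|/\eta$. Therefore
$$\eta\,\|V^TG(\mathrm i\eta)V\|\ \text{ is nondecreasing in }\eta. \tag{11}$$
The same is true of $\eta\operatorname{Im}G_{jj}$.

For real $v$ let $\|v\|_*^2=v^T(X^2+N^{-2})^{-1/2}v$. Cauchy–Schwarz and a dyadic decomposition of the spectrum give, for $\eta\ge1/N$ and $F=G$ or $G^2/N$,
$$|v^TFv'|\le\|v\|_*\|v'\|_*,\qquad \|v\|_*^2\le C\|v\|^2+C\log N\sup_{\eta\ge1/N}|v^TGv|. \tag{12}$$

The first lemma is insensitive to the mean of a row. It is where the connectivity threshold enters.

**Lemma 1.** *There are $\delta,c_0,c,C>0$, depending only on $\nu,\kappa$, with the following property. Let $K$ be a deterministic real symmetric matrix with $0\le K\le N/d$ and $K_{jj}\ge1/8$ for all but $\delta N$ indices. Then, for large $N$ and every $i$,*
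$$\mathbb P(y_i^TKy_i\le c_0)\le Ce^{-cd}+CN^{-1-c}.$$

*Proof.* Choose $\theta>0$ with $(1-5\theta)(1+\kappa)>1$. For a constant $\tau$ fixed below, put
$$\ell=\min\{\theta^2d/\tau,\,(1+\kappa)\log N\},\qquad t=\tau\ell.$$
We may assume that $\ell$ is large. Let $J=\{j\ge\delta N:K_{jj}\ge1/8\}$. Then $\sum_Ju_j^2\ge1-C\delta^{1-\nu}$. On $J$ we have $Nu_j^2\le\delta^{-\nu}$ and $v_j:=\operatorname{Var}A_{ij}=(1-o(1))x_{ij}$.

Both Poisson and Bernoulli variables obey $|\mathbb Ee^{\mathrm i\phi A_{ij}}|\le e^{-v_j(1-\cos\phi)}$. If $g$ is a centred Gaussian vector with covariance $K$, it follows that
$$\mathbb Ee^{-ty_i^TKy_i/2}\le\mathbb Ee^{-\Phi},\qquad \Phi=\sum_{j\in J}v_j\Big(1-\cos\big(g_j\sqrt{t/(Nx_{ij})}\big)\Big).$$
The function $x(1-e^{-c/x})$ is increasing, and $x_{ij}=w_iu_j^2\ge\ell u_j^2$. Hence
$$\mathbb E\Phi\ge(1-o(1))\,\ell\sum_{j\in J}u_j^2\big(1-e^{-\tau\delta^\nu/16}\big)\ge(1-\theta)\ell,$$
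on choosing first $\delta$ small and then $\tau$ large.

Write $g=K^{1/2}g_0$ with $g_0$ standard Gaussian. Since $1-\cos\phi=2\sin^2(\phi/2)$, the function $\sqrt\Phi$ is Lipschitz in $g_0$, with squared constant at most $t/(2d)\le\theta^2/2$. The Gaussian Poincaré inequality gives $\mathbb E\sqrt\Phi\ge(1-\theta)\sqrt\ell$. Gaussian concentration then gives $\mathbb P(\sqrt\Phi\le(1-2\theta)\sqrt\ell)\le e^{-\ell}$.

Thus $\mathbb Ee^{-\Phi}\le2e^{-(1-4\theta)\ell}$. With $c_0=2\theta/\tau$, Markov's inequality bounds the required probability by $2e^{-(1-5\theta)\ell}$. ∎

For $\eta\le1$ let $m_0=\mathrm i(\sqrt{\eta^2+4}-\eta)/2$. It solves $m_0^2+zm_0+1=0$, and $\operatorname{Im}m_0>0.6$. We now descend through the dyadic scales $\eta=2^{-k}$, as in the Schur complement approach to local laws [19].

**Lemma 2.** *(a) The variables $\Gamma_{ij}=\sup_{\eta\ge1/N}|G_{ij}(\mathrm i\eta)|$ are tame, and $\max_j\|e_j\|_*=O_P(\log N)$.*

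*(b) Fix a node $i$ and a large constant $d_0$. With probability at least $1-Cd_0^{-1/2}-o(1)$, at all dyadic $\eta\in[d_0/N,1]$,*
$$|\underline G-m_0|\le\tfrac1{16},\qquad|\tilde y_i^TG^{(i)}\tilde y_i-m_0|\le\tfrac14.$$

*Proof.* Put $\delta_1=\min(\delta,1)/20$. Let $\Omega_\eta$ be the event that $N^{-1}\sum_j|G_{jj}-m_0|\le\delta_1$ at every dyadic scale in $[\eta,1]$, and let $\Omega_2$ be the whole space. Below, $d$ exceeds a large constant and $\epsilon_d=d^{-1/2}+(\log N)^{-2}$.

*Tails.* Let $\eta\le1/2$. On $\Omega_{2\eta}$, monotonicity gives $\operatorname{Im}G_{jj}(\mathrm i\eta)\ge1/4$ for all but $10\delta_1N$ nodes. For $S=\{i,j\}$ put $K_0=\operatorname{Im}G^{(S)}$. By (9),
$$\|G_{SS}\|\le\operatorname{tr}\big[(Y^TK_0Y)^{-1}\big].$$
The $i$th diagonal entry of this inverse is $1/(y_i^TKy_i)$, where
$$K=K_0-K_0y_jy_j^TK_0/(y_j^TK_0y_j),$$
with $K=K_0$ if $y_j=0$. This matrix is independent of $y_i$ and lies between $0$ and $1/\eta$. By (10), its diagonal differs from that of $\operatorname{Im}G$ by at most $3/d$ on average. On $\Omega_{2\eta}$ it therefore meets the hypothesis of Lemma 1.

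Apply this at the scales $2^k\eta$, and use (11) together with $\|G\|\le1$ for scales at least one. With $C_0=\max(2/c_0,1)$ we obtain, for $t\ge1$,
$$\mathbb P\big(\Omega_{2\eta},\ \|G_{SS}(\mathrm i\eta)\|>C_0t\big)\le Ce^{-ctd}+CN^{-1-c}. \tag{13}$$
Let $\Omega'$ be the part of $\Omega_{2\eta}$ on which $N^{-1}\sum_j(|G_{jj}|-C_0)_+\le\epsilon_d$. Since $|G_{jj}|\le N$, (13) and Markov's inequality give $\mathbb P(\Omega_{2\eta}\setminus\Omega')\le C\epsilon_d$.

*Centred rows.* On $\Omega'$, (10) lets us write $G^{(i)}_{jj}=g_j+g_j'$ with $|g_j|\le C_0$ and $N^{-1}\sum|g_j'|\le2\epsilon_d$. Condition on any $X^{(i)}$ with this property, and use (7).

The off-diagonal part of $\tilde y_i^TG^{(i)}\tilde y_i$ has variance at most $2\operatorname{Im}\underline G^{(i)}/d\le C/d$. The $g'$ part has absolute first moment at most $2\epsilon_d$. The $g$ part has mean $N^{-1}\sum g_j+o(1)$ and fourth central moment at most $C/p^2$. So for every $i$ and every fixed $\zeta>0$,
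$$\mathbb P\big(\Omega',\ |\tilde y_i^TG^{(i)}\tilde y_i-\underline G|>\zeta\big)\le C_\zeta\epsilon_d. \tag{14}$$

*Means of typical rows.* Let $i\ge\zeta N$. By (7) and (8), $X^{(i)}u-\sqrt p\|u\|^2u$ has bounded expected squared norm. Hence
$$\bar y_i=\theta X^{(i)}u+r,\qquad|\theta|\le C_\zeta N^{-1/2},\qquad\mathbb E\|r\|^2\le C_\zeta/N.$$
Since $\|G^{(i)}X^{(i)}\|\le1$,
$$\mathbb E|\bar y_i^TG^{(i)}\bar y_i|\le\mathbb E\big[\theta^2\|X^{(i)}u\|+2|\theta|\|r\|+\|r\|^2/\eta\big]\le C_\zeta\epsilon_d .$$
The term $\bar y_i^TG^{(i)}\tilde y_i$ is centred, with conditional variance at most $|\bar y_i^TG^{(i)}\bar y_i|/d$. Thus (14) also holds with $y_i$ in place of $\tilde y_i$ for these nodes.

*Closing the induction.* On $\Omega'$, outside an event of probability $C_\zeta\epsilon_d$, we have $|y_i^TG^{(i)}y_i-\underline G|\le\zeta$ for all but $2\zeta N$ nodes. Also $1/4\le|z+\underline G|\le C$. Using (9) for the regular nodes and the definition of $\Omega'$ for the others,
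$$N^{-1}\sum_i\big|G_{ii}+(z+\underline G)^{-1}\big|\le C(\zeta+\epsilon_d),$$
with $C$ independent of $\zeta$. Hence $(\underline G-m_0)(\underline G-1/m_0)=O(\zeta+\epsilon_d)$. The second factor has modulus at least one, so for small $\zeta$ the event $\Omega_\eta$ holds.

We have shown that $\mathbb P(\Omega_{2\eta}\setminus\Omega_\eta)\le C\epsilon_d$. Summing this and (14) over the scales proves (b).

Finally, take a dyadic $\eta_0$ with $d_0\le N\eta_0<2d_0$. By (11) and (13),
$$\mathbb P(\Omega_{\eta_0},\ \Gamma_{ij}>2d_0C_0t)\le Ce^{-ct}+CN^{-1-c}\log N .$$
After removing probability $o(1)$ from $\Omega_{\eta_0}$, we have $\max_j\Gamma_{jj}=O(\log N)$. Then (12) gives $\max_j\|e_j\|_*=O(\log N)$ and $\max_{ij}\Gamma_{ij}=O(\log^2N)$. On this event the tail bound controls every moment, which proves (a). ∎

## IV. Inverse adjacency matrix

We shall replace a few rows by Gaussian ones, using Lindeberg's method [20].

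**Lemma 3.** *Let $\tilde Y$ have at most $N$ rows and a fixed number of columns. Suppose its entries are independent and centred, with*
$$\operatorname{Var}\tilde Y_{jl}\le\tfrac1N,\qquad\sum_j\big(\tfrac1N-\operatorname{Var}\tilde Y_{jl}\big)\le\epsilon\le1,\qquad\mathbb E\tilde Y_{jl}^4\le\tfrac C{Nw},\qquad1\le w\le N.$$
*Let $\hat Y$ have independent $\mathcal N(0,1/N)$ entries. Let $F$ and $f$ run through a fixed number of deterministic complex symmetric matrices and vectors with*
$$N^{-2}\sum_{j,k}|F_{jk}|^4+N^{-1}\sum_j(|F_{jj}|^4+|f_j|^4)\le\Lambda .$$
*If $\varphi$ has three bounded derivatives, replacing $\tilde Y$ by $\hat Y$ changes $\mathbb E\varphi(\tilde Y^TF\tilde Y,\tilde Y^Tf)$ by $O_{\varphi,\Lambda}(w^{-1/2}+\epsilon^{1/4})$.*

*Proof.* For either matrix, $\sum_jF_{jj}Y_{jl}Y_{jl'}$ is within $O(w^{-1/2}+\epsilon^{1/2})$ of $\delta_{ll'}N^{-1}\operatorname{tr}F$ in $L^2$. We replace it by this constant.

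Next add independent Gaussians to raise all variances to $1/N$. By Cauchy–Schwarz, the remaining forms change by $O(\epsilon^{1/4})$ in $L^2$.

These forms are affine in each entry $Y_{jl}$. The coefficients are constant multiples of $f_j$ or $\sum_{k\ne j}F_{jk}Y_{kl'}$, and the latter has fourth moment at most $CN^{-1}\sum_k|F_{jk}|^4$. Exchange the entries one at a time and expand to third order. Since $\mathbb E|Y_{jl}|^3\le C/(N\sqrt w)$, the errors sum to $O(w^{-1/2})$. ∎

We apply the lemma conditionally on a minor, with $\Lambda=O_P(1)$ supplied by tameness. All the forms are then tight.

The means of the rows must also be removed, and the estimate used in Lemma 2 is too weak for a hub. Instead we show that the hubs collectively suppress the direction $u$.

**Lemma 4.** *Let $b=\sqrt{w_1/N}\,u$. Let $v=\theta b+r$ be deterministic, with $|\theta|\le1$ and $\|r\|_1=O(N^{-\kappa})$. Then $v^TG(\mathrm i/N)v\to0$ in probability.*

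*Proof. One node.* Consider a node with zero diagonal entry and row $\bar v+\tilde v$. Let $G'$ be the resolvent without it, and put
$$\alpha=\bar v^TG'\bar v,\qquad\alpha'=\bar v^TG'\tilde v,\qquad\omega=z+\tilde v^TG'\tilde v.$$
By (9), $\bar v^TG\bar v=(\alpha\omega-\alpha'^2)/(\alpha+\omega+2\alpha')$. It follows that, for $\eta\le1$,
$$|\tilde v^TG'\tilde v-m_0|\le\tfrac14\ \text{ and }\ |\alpha'|^2\le\tfrac1{64}|\alpha|\quad\Longrightarrow\quad|\bar v^TG\bar v|\le4. \tag{15}$$
Indeed, $\operatorname{Im}\alpha\ge0$ and $z+m_0\in\mathrm i[1,1.62]$. So the denominator has modulus at least $\frac12\sqrt{1+|\alpha|^2}$, and the numerator at most $2\sqrt{1+|\alpha|^2}$.

Suppose $\tilde v$ is independent of $G'$ and has independent centred entries of variance at most $1/N$. The Ward identity gives $\mathbb E(|\alpha'|^2\mid G')\le|\alpha|/d$. The second condition in (15) therefore fails with probability at most $64/d$.

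Apply this at all dyadic scales to the first node $l$ present, using Lemma 2(b) and (11). We obtain $\sup_{\eta\ge1/N}|\bar y_l^TG\bar y_l|=O_P(1)$.

Call a vector $r$ *small* if $\|r\|_1=O(N^{-\kappa})$. By Lemma 2(a), a small vector has $\|r\|_*=O_P(N^{-\kappa}\log N)$. The vector $\bar y_l-\sqrt{w_l/w_1}\,b$ is small by (8), and $w_l/w_1\ge l^{-\nu}$. So (12) gives
$$\sup_{\eta\ge1/N}|b^TGb|=O_P(1),\qquad\|b\|_*^2=O_P(\log N). \tag{16}$$
This holds for every bounded deletion. It remains to prove $b^TG(\mathrm i/N)b\to0$.

*Many nodes.* Let $S$ be the first $L$ nodes present, with $L$ fixed. Put
$$W=\sum_{l\in S}w_l,\qquad h=\big(\sqrt{w_l/W}\big)_{l\in S},\qquad\bar v=\sqrt{W/N}\,u|_{S^c}.$$
Then $Y=\bar vh^T+\tilde Y+\mathcal R_{S^cS}$. Take a dyadic scale with $d_0\le d<2d_0$, and write $G'=G^{(S)}$. By (9),
$$\begin{aligned}\mathcal A&:=\bar v^TG\bar v=\bar v^TG'\bar v+\bar v^TG'Y\,G_{SS}\,Y^TG'\bar v,\\ \mathcal T&:=N^{-1}\operatorname{tr}G_{S^cS^c}=\underline G'+\operatorname{tr}\big(G_{SS}\,Y^T(G'^2/N)Y\big).\end{aligned}$$
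We claim that $(\mathcal A,\mathcal T)$ keeps its limit laws along subsequences when $X_{SS}$ is replaced by $0$ and $Y$ by $\bar vh^T+\hat Y$.

First, $X_{SS}\to0$ in probability. The columns of $\mathcal R_{S^cS}$ are small. They can be dropped by (12), applied to the minor, because of (16) and $\mathbb E(\|\tilde y_l\|_*^2\mid G')\le\max_j\|e_j\|_*^2$.

Next, the matrices $F=G'$ and $F=G'^2/N$ have tame entries, and $\bar v^TF\bar v=O_P(1)$. Split $f=F\bar v$ into spectral parts $f'$ and $f''$, belonging to $|X^{(S)}|\le H/N$ and to its complement. Then
$$|f_j'|^2\le2H\,\Gamma^{(S)}_{jj}\,|\bar v^TG'\bar v|,\qquad N^{-1}\|f''\|^2\le\frac2H\,|\bar v^TG'(\mathrm iH/N)\bar v|.$$
Lemma 3 applies to $f'$. By (16), the contribution of $f''$ vanishes as $H\to\infty$.

Finally, $G_{SS}$ is tight, so every limit of $Y^TG'Y$ is almost surely invertible. The claim follows by the continuous mapping theorem.

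In the Gaussian matrix, rotate $\mathbb R^S$ so that $h$ becomes a node. This changes neither $\mathcal A$ nor $\mathcal T$. The row of that node is $\bar v+\tilde v$, where $\tilde v=\hat Yh$ is independent of the rest of the matrix. Let $F_0$ be the $S^c$ block of the resolvent without this node. The form $\tilde v^TF_0\tilde v$ has conditional mean $N^{-1}\operatorname{tr}F_0$, which is within $1/d$ of $\mathcal T$ by (10). Its conditional variance is at most $2|N^{-1}\operatorname{tr}F_0|/d$.

For the original matrix, $\mathcal T=\underline G+o_P(1)$. Lemma 2(b), the claim and (15) now give
$$\limsup_N\mathbb P(|\mathcal A|>5)\le Cd_0^{-1/2},$$
where $C$ does not depend on $L$. The vector $b-\sqrt{w_1/W}\,\bar v$ is small. So on $\{|\mathcal A|\le5\}$, (11) yields
$$|b^TG(\mathrm i/N)b|\le10d_0w_1/W+o_P(1).$$
Since $W/w_1\ge\sum_{l\in S}l^{-\nu}$ and $\nu<1$, we conclude by letting $L\to\infty$ and then $d_0\to\infty$. ∎

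By (8), Lemma 4 applies to the mean of every deleted row. For $z=\mathrm i\tau/N$ with fixed $0<\tau\le1$, polarization, (11) and the Ward identity give
$$N^{-1}\|G^{(S)}\bar y_i\|^2=o_P(1)\quad(i\in S),\qquad Y^TG^{(S)}Y=\tilde Y^TG^{(S)}\tilde Y+o_P(1). \tag{17}$$

**Lemma 5.** *We have $\lim_{\tau\to0}\limsup_N\mathbb P\big(\operatorname{spec}X\cap[-\tau/N,\tau/N]\ne\emptyset\big)=0$.*

*Proof.* On the event of Lemma 2(b), take a dyadic $\eta$ with $d_0\le d<2d_0$. Eigenvalues outside $[-16\eta,16\eta]$ contribute at most $\frac18\operatorname{Im}\underline G(16\mathrm i\eta)<\frac14$ to $\operatorname{Im}\underline G(\mathrm i\eta)>\frac12$. So at least $d/4$ eigenvalues lie inside.

Given $\varepsilon>0$, we can therefore choose $\Lambda\ge1$ such that, with probability at least $1-\varepsilon$, both $N^{-1}\sum_i\Gamma_{ii}^2\le\Lambda$ and $X$ has two eigenvalues in $[-\Lambda/N,\Lambda/N]$. By interlacing, each $X^{(i)}$ then has an eigenvalue there. Call this last event $\mathcal G_i$.

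Suppose also that a unit eigenvector $\psi$ has eigenvalue in $[-\tau/N,\tau/N]$, with $\tau\le1$. Then $N\psi_i^2\le2\Gamma_{ii}$. By Cauchy–Schwarz, at least $N/(16\Lambda)$ nodes have $N\psi_i^2\ge1/2$. At $z=\mathrm i\tau/N$ these nodes satisfy $|G_{ii}|\ge1/(4\tau)$, that is,
$$|z+y_i^TG^{(i)}y_i|\le4\tau.$$

By (17) and Lemma 3, this quadratic form may be replaced by $\sum_\alpha g_\alpha^2/(N\chi_\alpha-\mathrm i\tau)$. Here $\chi_\alpha$ are the eigenvalues of $X^{(i)}$ and $g_\alpha$ are independent standard Gaussians. On $\mathcal G_i$, one coefficient has modulus at least $1/(2\Lambda)$. The sum then has modulus at most $5\tau$ with conditional probability at most $C\sqrt{\Lambda\tau}$.

Markov's inequality for the number of such nodes bounds the upper limit in the statement by $\varepsilon+C\Lambda^{3/2}\sqrt\tau$. ∎

Thus $X$ is invertible with probability tending to one. If it has no eigenvalue in $[-\tau/N,\tau/N]$, the spectral theorem gives, for real $v,v'$ and $G=G(\mathrm i/N)$,
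$$|v^T(X^{-1}-G)v'|\le\frac2\tau\big(v^T\operatorname{Im}G\,v\big)^{1/2}\big(v'^T\operatorname{Im}G\,v'\big)^{1/2},\qquad\|X^{-1}v\|\le\frac2\tau\|Gv\|.$$
Consequently, **the entries of $X^{-1}$ are tame, and (17) holds at $z=0$.** From now on $G=X^{-1}$.

*Proof of Theorem 3. Real rotations.* By (9), (17) and Lemma 3, $(G_{SS})^{-1}$ has the same limits as $-\hat Y^TG^{(S)}\hat Y$. Both $G_{SS}$ and its inverse are tight. Hence every limit law of $G_{SS}$ is invariant under orthogonal conjugation.

Applying this to unions of sets and to permutation matrices shows that the limit does not depend on $S$. Pass to a subsequence along which, for every $k$, the $k\times k$ blocks of $G$ converge to a law $\mu_k$, and those of $G'=G^{(N)}$ to a law $\mu_k'$. These limits are uniform in $S$, so they also hold for independently chosen random sets.

*A new row acts like a node.* Choose distinct $j_2,\dots,j_k\ne N$ uniformly at random. Let $\mathcal M(v)$ be the matrix of the bilinear form $G'$ on $(v,e_{j_2},\dots,e_{j_k})$. By (17) and Lemma 3, $\mathcal M(y_N)$ has the same limits as $\mathcal M(\hat y)$, where $\hat y$ has independent $\mathcal N(0,1/N)$ entries. The first part of (17) removes the terms $(G'\bar y_N)_{j_l}$.

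Now let $v$ have independent entries, equal to $\pm n^{-1/2}$ with probability $n/(2N)$ each and to zero otherwise. By Lemma 3 with $w=n$, the laws of $\mathcal M(v)$ and $\mathcal M(\hat y)$ merge when $N\to\infty$ and then $n\to\infty$.

Given the size of the support and the signs, $\mathcal M(v/\|v\|)$ is, with probability tending to one, the compression of a bounded block of $G'$ to an orthonormal frame. By orthogonal invariance its limit law is $\mu_k'$. Also $\|v\|\to1$ in probability in the same double limit. Thus $\mathcal M(y_N)$ converges to $\mu_k'$.

*Deletion is a rotation.* Let $P=G_{SS}$ with $S=(N,j_2,\dots,j_k)$, and let $P'=\mathcal M(y_N)$. Block inversion gives, for $j,l\ge2$,
$$P'_{11}=-\frac1{P_{11}},\qquad P'_{1j}=-\frac{P_{1j}}{P_{11}},\qquad P'_{jl}=P_{jl}-\frac{P_{j1}P_{1l}}{P_{11}}.$$
So the graph $\{(x,y):y=P'x\}$ arises from the graph of $P$ by $(x_1,y_1)\mapsto(-y_1,x_1)$. The matrix $U=(P-\mathrm i)(P+\mathrm i)^{-1}$ is characterized by $U(y+\mathrm ix)=y-\mathrm ix$ on the graph. Therefore
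$$U'=DUD,\qquad D=\operatorname{diag}(\mathrm i,1,\dots,1).$$

Both $\mu_k$ and $\mu_k'$ are orthogonally invariant. The law of $U$ under $\mu_k$ is thus invariant under $U\mapsto VUV^T$ for $V\in O(k)$ and for $V\in D^{-1}O(k)D$.

The unitary $V$ that preserve this law form a closed group. For $k\ge2$ its Lie algebra contains all real antisymmetric matrices, as well as
$$D^{-1}(e_1e_2^T-e_2e_1^T)D=-\mathrm i(e_1e_2^T+e_2e_1^T).$$
The orthogonal conjugates of this element span $\mathrm i$ times the traceless real symmetric matrices. Hence the group contains $SU(k)$.

*The determinant.* Every symmetric unitary matrix is $VV^T$ for some unitary $V$. So $SU(k)$ acts transitively on those of given determinant, and it remains to show that the determinant is uniform on the circle.

Let $P$ have law $\mu_k$. Let $U_k$ and $U_{k-1}$ be the Cayley transforms of $P$ and of its $(k-1)\times(k-1)$ corner. Since $1-U_k=2\mathrm i(P+\mathrm i)^{-1}$, Cramer's rule gives a factorization of Hua type [14,21]:
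$$\det U_{k-1}=-\det U_k\,\frac{1-\bar\zeta_k}{1-\zeta_k},\qquad\zeta_k=(U_k)_{kk}.$$
By $SU(k)$ invariance, $\zeta_k$ is independent of $\det U_k$. It is distributed as $\sum_jv_j^2$ for a uniform unit vector $v\in\mathbb C^k$. In particular, $\sqrt k\arg(1-\zeta_k)$ tends to a nondegenerate Gaussian.

Fix an integer $n\ne0$ and put $\phi_k=2n\arg(1-\zeta_k)$. With $\phi_k'$ an independent copy, Fatou's lemma gives, for large $k$,
$$1-|\mathbb Ee^{\mathrm i\phi_k}|^2=\mathbb E[1-\cos(\phi_k-\phi_k')]\ge c/k.$$
Iterating the factorization, we find
$$|\mathbb E(\det U_k)^n|\le\prod_{l>k}|\mathbb Ee^{\mathrm i\phi_l}|=0.$$
The determinant is therefore uniform, and $U_k$ follows the COE. This identifies every subsequential limit. ∎

## V. Weighted adjacency matrix

We first solve the counting problem for the limiting matrix. For $\theta\in[0,\infty)^n$ and $x>0$, let $\mathcal N_\theta(x)$ be the number of eigenvalues of $(\sqrt{\theta_k\theta_l}\,M_{kl})_{k,l\le n}$ that exceed $1/x$.

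**Lemma 6.** *We have $\mathbb E\mathcal N_\theta(x)=\pi^{-1}\sum_k\arctan(\theta_kx)$. With an absolute constant $C$,*
$$\operatorname{Var}\mathcal N_\theta(x)\le C\log(2n),\qquad\operatorname{Var}\big(\mathcal N_\theta(x)-\mathcal N_{\theta'}(x)\big)\le C(1+x^2\|\theta-\theta'\|_1^2).$$

*Proof.* Let $U$ be the Cayley transform of $M_n$. Put $\Theta=\operatorname{diag}\theta$ and $D_\xi=\exp(\mathrm i\arctan\xi\Theta)$. Direct multiplication gives
$$(M_n+\mathrm i)(1-UD_\xi^2)(1-\mathrm i\xi\Theta)=2\mathrm i(1-\xi M_n\Theta).$$
So $1/\xi$ is an eigenvalue of the weighted matrix exactly when $D_\xi UD_\xi$ has eigenvalue one, with the same multiplicity.

If all $\theta_k>0$, the eigenphases of $D_\xi UD_\xi$ increase strictly with $\xi$. Let $\Sigma$ denote the sum of the eigenphases, taken in $[0,2\pi)$. Counting passages through one gives, almost surely,
$$2\pi\mathcal N_\theta(x)=2\sum_k\arctan(\theta_kx)+\Sigma(U)-\Sigma(D_xUD_x). \tag{18}$$
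This extends to $\theta_k\ge0$ by continuity. Both unitary matrices follow the COE, which gives the mean.

Up to a constant, $\Sigma(U)=-2\sum_{m\ge1}m^{-1}\operatorname{Im}\operatorname{tr}U^m$. For $D=\operatorname{diag}(e^{\mathrm i\phi_k})$ put $\Delta_m=\operatorname{tr}U^m-\operatorname{tr}(DUD)^m$. Invariance under scalar rotation of $U$ makes the terms orthogonal, so
$$\operatorname{Var}\big(\Sigma(U)-\Sigma(DUD)\big)=2\sum_mm^{-2}\,\mathbb E|\Delta_m|^2 .$$
The COE form factor satisfies $\mathbb E|\operatorname{tr}U^m|^2\le2\min(m,n)$ for all $m\ge1$ [24]. This gives the logarithmic bound, and shows that the terms with $m>n$ contribute $O(1)$.

By orthogonal invariance,
$$\mathbb E|(U^m)_{kk}|^2=\frac{\mathbb E|\operatorname{tr}U^m|^2+2n}{n(n+2)}\le\frac4n .$$
Differentiating along $D^tUD^t$, $0\le t\le1$, now gives $\|\Delta_m\|_{L^2}\le4m\|\phi\|_1/\sqrt n$. The terms with $m\le n$ therefore contribute $O(\|\phi\|_1^2)$. The last assertion follows from (18) with $\phi_k=\arctan\theta_kx-\arctan\theta_k'x$. ∎

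*Proof of Theorem 1.* We regard $T$ as an integral operator with kernel $G_{ij}$ and measure $s$, and sample it as in [22]. Draw $I_1,\dots,I_n$ independently from $s$, and put
$$T^{(n)}=n^{-1}(G_{I_kI_l})_{k,l\le n}.$$
Expand $\operatorname{tr}(T^{(n)})^m$ as a sum over $m$-tuples of sample indices. Given $G$, a product with distinct indices has mean $\operatorname{tr}T^m$, and products with disjoint indices are independent. On an event $\Omega$ of tameness, Hölder's inequality therefore gives
$$\mathbb E\big[|\operatorname{tr}(T^{(n)})^m-\operatorname{tr}T^m|^2;\Omega\big]\le C_m/n, \tag{19}$$
uniformly in $N$.

If $s\to\sigma$, the pattern of coincidences among $I_1,\dots,I_n$ converges to Kingman's partition [23]. In this partition, each index independently joins class $k$ with probability $\sigma_k$, or stays alone with probability $\sigma_0$. Let $\theta^{(n)}$ be the ordered class frequencies. By Theorem 3, as $N\to\infty$ the power traces of $T^{(n)}$ converge jointly to those of
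$$\Big(\sqrt{\theta^{(n)}_k\theta^{(n)}_l}\,M_{kl}\Big)_{k,l\le n}, \tag{20}$$
with $M$ independent of $\theta^{(n)}$. By (19), these limit laws form a Cauchy sequence in $n$. The sequence $(\operatorname{tr}T^m)_{m\ge2}$ converges in law to their limit, which depends only on $\sigma$.

These traces are the moments of the measure $\sum_\alpha t_\alpha^2\delta_{t_\alpha}$, where $t_\alpha$ are the eigenvalues of $T$. Its support is bounded by $(\operatorname{tr}T^2)^{1/2}=O_P(1)$, so the measure converges in law. For $f\in C_c(\mathbb R)$, the function $f(1/t)/t^2$ is bounded, continuous and zero near the origin. Its integral against this measure is $\sum_\alpha f(\xi_\alpha)$. This proves (a), and identifies $\Xi_\sigma$ as the limit of the reciprocal spectra of (20).

By the law of large numbers, $\theta^{(n)}\to\sigma$ in $\nabla$. Hence
$$\sum_k\arctan\theta_k^{(n)}x\to\sigma_0x+\sum_k\arctan\sigma_kx.$$
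Lemma 6 with $\theta'=0$ bounds the second moments of the counts, so their means converge. Together with the symmetry $M\mapsto-M$, this proves (5). The poles $\pm\mathrm i/\sigma_k$ of (5) and their residues determine $\sigma$, which completes (b).

If $\sigma_1=0$, the matrix (20) is $M_n/n$. Its reciprocal eigenvalues are $-n\tan(\vartheta_\alpha/2)$, where $\vartheta_\alpha$ are COE eigenphases. The classical local limit of the COE is the GOE bulk process.

If $\sigma_0=0$, order the nodes by share. Then $s\to\sigma$ in $\ell^1$, and
$$\mathbb E\Big[\sum_{\max(i,j)>K}T_{ij}^2;\Omega\Big]\le C\sum_{i>K}s_i .$$
With Theorem 3, this shows that $T_\sigma$ is Hilbert–Schmidt and that $T\to T_\sigma$ in law in that norm. This proves (c).

For (d), take $n=\lceil x^{1/(a-1)}\rceil$, so that $x\sum_{k>n}\sigma_k\le C_a$. By Lemma 6, the count for the $n\times n$ corner has variance $O(\log x)$, and its difference from the count for any larger corner has variance $O(1)$. By interlacing, the corner counts increase to the full count. Fatou's lemma completes the proof. ∎

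*Proof of Theorem 2.* From $\psi=\xi T\psi$ and Cauchy–Schwarz,
$$|\psi_i|^2\le x^2s_i\Lambda_i,\qquad\Lambda_i=\sum_js_jG_{ij}^2 .$$
The $\Lambda_i$ are tame by Jensen's inequality, which gives the upper bound in (6).

If $\sigma_0=0$, the same inequality shows that the mass outside the $K$ largest shares vanishes in probability as $K\to\infty$, uniformly for large $N$. This proves localization. The lower bound in (6) then follows from Hölder's inequality.

Suppose $\sigma_1=0$, and fix any node $i$. Repeat the sampling argument with $I_1=i$. The proof of (19) still applies. It also shows that $n[(T^{(n)})^m]_{11}$ approximates
$$s_i^{-1}(T^m)_{ii}=\sum_\alpha t_\alpha^m\,\psi_\alpha(i)^2/s_i$$
with mean square error $O(1/n)$ on $\Omega$.

The limit $M_n/n$ of $T^{(n)}$ has Haar eigenvectors, independent of its eigenvalues. Moreover, the GOE process has no multiple points. The moment argument above therefore shows that the numbers $\psi_\alpha(i)^2/s_i$ attached to the $\xi_\alpha$ converge to independent squared standard Gaussians. Hence, for $\epsilon>0$,
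$$\limsup_N\ \max_i\ \mathbb P\big(\psi_\alpha(i)^2\le\epsilon s_i\text{ for some }\alpha\text{ with }|\xi_\alpha|\le x\big)\le Cx\sqrt\epsilon .$$
Average over $i$ with weights proportional to $s_i^\gamma$. Except with probability $2Cx\sqrt\epsilon+o(1)$, the nodes where this event fails carry half the weight. Then $\sum_i|\psi_i|^{2\gamma}\ge\frac12\epsilon^\gamma\sum_is_i^\gamma$ for all the eigenvectors concerned. ∎

We now specialize to the static weights and $q_i=w_i^\beta$, still assuming (2). Put
$$a=\frac{\beta-1}{\lambda-1},\qquad E=\sqrt p\,w_N^{\beta-1}\mu .$$
Since $w_N\sim p(\lambda-2)/(\lambda-1)$, the variable $E$ is asymptotically that of [1]. We have $s_i\propto i^{-a}$ and $\xi=E\sum_i(N/i)^a$. Theorems 1 and 2 yield three regimes. In each, $I=\sum_i\psi_i^4$ refers to an eigenvector in a fixed microscopic window, and $\asymp$ means equality of order in probability.

**(i) $\beta<\lambda$.** The points $NE$ converge to the GOE process of density $(\lambda-1)/[\pi(\lambda-\beta)]$. This agrees with the value of $\rho_B(0)$ found in [1]. The eigenvectors change character inside this regime:
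$$I\asymp\begin{cases}N^{-1},&\beta<(\lambda+1)/2,\\ N^{-1}\log N,&\beta=(\lambda+1)/2,\\ N^{-2(\lambda-\beta)/(\lambda-1)},&(\lambda+1)/2<\beta<\lambda.\end{cases}$$

**(ii) $\beta=\lambda$.** The points $(N\log N)E$ converge to the GOE process of density $1/\pi$, while $I\asymp(\log N)^{-2}$.

**(iii) $\beta>\lambda$.** Now $a=1/\lambda_s>1$. The points $N^aE$ converge to the reciprocals of the nonzero eigenvalues of $\big((kl)^{-a/2}M_{kl}\big)_{k,l\ge1}$. Their mean density is
$$\rho(x)=\frac1\pi\sum_{k=1}^\infty\frac{k^a}{k^{2a}+x^2}. \tag{21}$$
At the origin it equals $\zeta(a)/\pi$, with $\zeta$ the Riemann zeta function. As $x\to\infty$, a Riemann sum gives
$$\rho(x)\sim\frac{x^{1/a-1}}\pi\int_0^\infty\frac{t^a\,dt}{1+t^{2a}}=\frac{\lambda_s}{2\cos(\pi\lambda_s/2)}\,x^{\lambda_s-1}.$$
This matches (1), including its prefactor. The eigenvectors are localized on the largest hubs, with $I\asymp1$, and the number variance of the limit is $O(\log x)$.

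## VI. Random walk matrix

The random walk matrix $R_{ij}=A_{ij}/\sqrt{\deg i\,\deg j}$ has weights that depend on the graph. It can nevertheless be compared with the case $q_i=w_i$.

**Corollary.** *Under (2), the eigenvalues of $\sqrt p\,NR$ converge to the GOE process of density $1/\pi$.*

*Proof.* With probability tending to one, $A$ is invertible and no node is isolated. The inverse of $\sqrt pNR$ then has entries $r_ir_jG_{ij}/N$, where $r_i^2=\deg i/w_i$. The degrees are sums of independent variables, and $r_i\to1$ in $L^8$ uniformly in $i$. The squared Hilbert–Schmidt distance of this inverse from $G/N$ is at most
$$\Big(N^{-2}\sum_{i,j}(r_ir_j-1)^4\Big)^{1/2}\Big(N^{-2}\sum_{i,j}G_{ij}^4\Big)^{1/2}=o_P(1).$$
Its power traces of order at least two therefore have the same limits as in Theorem 1 with $s_i=1/N$. ∎

## VII. Summary and Discussion

Under (2), the microscopic spectrum at zero depends on the network and its weights only through the limiting shares. For the weights of [1], the point $\beta=\lambda$ at which the density begins to diverge is also a localization transition and a change of universality class. The localized levels are not Poissonian: their mean number in $[0,x]$ grows as $x^{\lambda_s}$, while their variance is at most logarithmic.

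The static and Chung–Lu models give the same spectral densities in [1], but their microscopic spectra can differ. For $\lambda<3$, the condition $x_{ij}\le1$ forces $i_0\to\infty$ in the Chung–Lu weights. Then $\max_is_i\to0$, and under (2) the statistics are GOE for every $\beta$. The static model with $5/2<\lambda<3$ and $\beta>\lambda$ instead has the density (21).

The lower threshold in (2) is sharp. Suppose $w_N\le(1-\kappa)\log N$ for the static weights in (S) or (M). A positive fraction of the nodes are then each isolated with probability at least $N^{-1+\kappa/2}$. For two of them, the joint probability is $e^{x_{ij}}=1+o(1)$ times the product. By the second moment method, the kernel of $B$ has diverging dimension, so no locally finite limit exists.

The simple static graph with $2<\lambda\le5/2$ is not covered. There the correction $\mathcal R$ to the mean is too large for (8), and a stronger form of Lemma 4 would be needed. We also make no assertion about nonzero energies, or about the nonzero eigenvalues at bounded mean degree.
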